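# GELU Networks are Layerwise Equivariant Wherever They Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theorems that pass from end-to-end to layerwise equivariance need the group to act in a way that the weights can absorb. For multi-layer perceptrons (MLPs), the actions on the input and the output must therefore be affine. We determine what happens without this assumption for networks with GELU neurons. The group may act on the input by any elementary transformations, and on the output by arbitrary bijections. We prove that it permutes, up to sign, all active neurons that cannot be locally recovered from the output. This holds for all weights, needs no identifiability hypothesis, and covers attention, normalization and skip connections. For MLPs with an affine input action, we deduce that every output action comes from an affine action inside the network: the network splits into a layerwise equivariant core and a head that is locally injective almost everywhere. The key step is to show that the fibers of a network determine the neurons it forgets.

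## 1. Introduction

A representation $f$ is equivariant when $f(g\cdot x)$ can be computed from $f(x)$ and $g$. Nothing in this definition makes that computation linear (Lenc & Vedaldi, 2015). In self-supervised learning it is often carried out by a learned nonlinear predictor (Devillers & Lefort, 2023). Input symmetries can be nonlinear too, as with homographies of keypoints or gamma correction of intensities.

Shahverdi et al. (2026) showed that an equivariant network is layerwise equivariant under two hypotheses. One is weak identifiability of its parameters. The other is the *adjunction property*: the input and output actions can be absorbed into the parameters of the first and last layers. Identifiability has a large literature. Adjunction excludes all the actions just mentioned, and it seems not to have been questioned. We ask: **what does equivariance force inside a network when the actions are nonlinear?**

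At first sight, the answer is nothing. An injective network is equivariant under every group acting on its input, because the action can be transported to its image. We show that, for GELU networks, retaining information is the only way out. Call a neuron *forgotten* if its value is not locally a function of the output. Every symmetry must permute the forgotten neurons, and all the neurons that feed them.

Our contributions are the following.

- We prove that GELU networks with the same fibers have the same active forgotten neurons, whatever their architectures and weights.
- We deduce layerwise equivariance of these neurons with neither identifiability nor adjunction as a hypothesis.
- For MLPs, we describe all nonlinear output actions, and show that adjunction holds automatically when no neuron is remembered and the input weights have full rank.

## 2. Related Work

**Layerwise equivariance.** The closest work is Shahverdi et al. (2026), which extends Agrawal & Ostrowski (2022) and Marchetti et al. (2024). We borrow its strategy of comparing $f$ with $f\circ g$ and obtaining a homomorphism from uniqueness. Signed permutations in densely connected networks, and the device of subtracting $t/2$ from the activation, are due to Agrawal & Ostrowski (2023). Yang et al. (2024) model nonlinear actions as linear ones seen through an autoencoder. We show that a factorization of this kind is forced in GELU MLPs.

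**Identifiability.** Most results compare networks that compute the *same* function (Fefferman, 1994; Vlačić & Bölcskei, 2021; Grillo & Montúfar, 2026; Kohn et al., 2026). Yamins & Nayebi (2026) allow the terminal representations to differ by an *affine* map. They treat ReLU and softplus networks under minimality assumptions, and leave deep GELU networks open. Theorem 4.2 allows an *arbitrary* map. Theorem 5.1 also shows that the Jacobian rank and bottleneck rank of Jacot (2023) agree for GELU MLPs, with both factors again GELU networks.

**Functional transcendence.** Lemma A.1 is an Ax–Schanuel type statement for the error function. Its proof uses the differential forms of Ax (1971) and Rosenlicht (1976), and ends with Liouville's argument that the Gaussian integral is not elementary. See Blázquez-Sanz et al. (2021) for a general framework, and Jaoui & Kirby (2025) for independence of special functions from the exponential. We apply the lemma along the fibers of a network, treating everything it remembers as a constant.

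## 3. Formalism

Throughout, $X\subseteq\mathbb R^n$ is open and connected. Put
$$\varphi(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}},\qquad E(t)=\int_0^t\varphi,\qquad s(t)=tE(t).$$
Then $E$ is odd, $s$ is even, and $\mathrm{GELU}(t)=t/2+s(t)$.

### 3.1 Networks and Neurons

**Definition 3.1.** A *network* is a finite sequence of complex-valued real-analytic functions $y_1,y_2,\dots$ on $X$, called *gates*. It begins with the coordinates $x_1,\dots,x_n$. Each later gate $y_j$ is specified in one of three ways:

- $P(y_1,\dots,y_j)=0$, for a complex polynomial $P$ with $(\partial_jP)(y_1,\dots,y_j)\not\equiv0$;
- $y_j=e^v$ or $e^{y_j}=v$, for an earlier gate $v$;
- $y_j=E(z)$, for an earlier real-valued gate $z$, which is called a *neuron*.

Neurons must be non-constant and pairwise distinct up to sign. The network *computes* $f\colon X\to\mathbb R^m$ if the components of $f$ are gates. A map is *elementary* if it is computed by a network without neurons.

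The condition on neurons loses no generality. If $z$ is constant, or equals an earlier neuron up to sign, then $E(z)$ is a gate of the first kind. Redundant neurons are thereby merged.

The *sensitivity* $\delta_zy$ is the derivative of the gate $y$ with respect to the gate $E(z)$, computed by the chain rule as in backpropagation. Explicitly, $\delta_zx_i=0$, and the three kinds of gates satisfy
$$\sum_k\partial_kP\cdot\delta_zy_k=0,\qquad \delta_z(e^v)=e^v\,\delta_zv,\qquad \delta_zE(w)=\varphi(w)\,\delta_zw+\mathbf 1_{w=z}.\tag{1}$$
For a logarithm, the middle rule is solved for $\delta_zv$. A neuron $z$ is *active* if $\delta_zf\not\equiv0$.

### 3.2 Remembering and Forgetting

The *rank* of an analytic map is the maximal rank of its Jacobian. It is attained on a dense open set.

**Definition 3.2.** A function $v$ is *remembered* by $f$ if $(f,v)$ has the same rank as $f$. Otherwise it is *forgotten*.

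Equivalently, $v$ is remembered if it is a function of $f$ near every point where $f$ has maximal rank.

**Definition 3.3.** A neuron $z$ *feeds* a neuron $w$ if $\delta_zw\not\equiv0$. The *level* of $w$ is the largest number of neurons in a feeding chain that ends at $w$. The *trunk* is the smallest set of neurons that contains the active forgotten ones and, with each neuron, all those that feed it.

By analyticity, none of these notions changes when $X$ is replaced by a ball inside it.

### 3.3 Nonlinear Actions

An action of a group $G$ on $X$ is *elementary* if each $g$ acts by an analytic diffeomorphism that is elementary on some ball. Affine, projective, polynomial and conformal actions are examples. So is gamma correction $x\mapsto(x_1^\gamma,\dots,x_n^\gamma)$ on $(0,1)^n$.

**Definition 3.4.** The map $f$ is *equivariant* if $f(g\cdot x)=g\cdot f(x)$ for some action of $G$ on the set $f(X)$.

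The output action need not be known, or even continuous. The definition only says that $G$ permutes the fibers of $f$.

## 4. Main Result

**Theorem 4.1.** *Let a network compute $f$. Suppose that:*

- *the action of $G$ on $X$ is elementary;*
- *$f$ is equivariant.*

*Let $Z_i$ be the vector of trunk neurons of level $i$. Then for every $i$ there is a unique homomorphism $\rho_i$ from $G$ to the signed permutation matrices such that*
$$Z_i(g\cdot x)=\rho_i(g)Z_i(x)\qquad\text{for all }g\in G,\ x\in X.$$

This rests on an identifiability theorem that uses only the fibers of the network.

**Theorem 4.2.** *Let two networks on $X$ compute $f$ and $\tilde f$, with $\tilde f=h\circ f$ for an arbitrary map $h$. Then every active neuron of $\tilde f$ is remembered by $f$ or is, up to sign, an active neuron of $f$. In particular, networks with the same fibers have the same active forgotten neurons, up to sign.*

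Both theorems are proved in Appendix A. Appendix C shows that Theorem 4.1 extends neither to all neurons nor to all analytic input actions.

**Remark 4.3.** Suppose $G$ is connected and acts continuously. The fibers of $\rho_i$ partition $G$ into finitely many closed sets, so $\rho_i$ is trivial. Every trunk neuron is then $G$-invariant.

## 5. Examples

### 5.1 Multi-Layer Perceptrons

Take a GELU MLP of any depth, with or without skip connections. Expanding $\mathrm{GELU}(t)=t/2+s(t)$ puts its pre-activations and output in the form
$$z_a=\ell_a(x)+\sum_{b<a}W_{ab}\,s(z_b),\qquad f=\ell(x)+\sum_bc_b\,s(z_b),\tag{2}$$
with $\ell_a$ and $\ell$ affine. Absorb constant neurons into the biases, merge neurons that agree up to sign, and delete those with no path of nonzero weights to the output. This changes neither $f$ nor any remaining $z_a$. We call the result *reduced*.

In a reduced MLP every neuron is active, and the trunk consists of the forgotten neurons and their ancestors (Lemma B.1). The trunk is a deep model in the sense of Shahverdi et al. (2026). Its $i$-th latent space $V_i$ holds $x$ and one coordinate $h_b$ for each trunk neuron of level at most $i$. Its $i$-th layer appends the values $s(\ell_a(x)+\sum_bW_{ab}h_b)$ for the trunk neurons $a$ of level $i$.

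**Theorem 5.1.** *Every reduced GELU MLP $f$ of rank $r$ factors as*
$$\mathbb R^n\xrightarrow{\ u\ }\mathbb R^r\xrightarrow{\ q\ }\mathbb R^m$$
*with the following properties.*

1. *The **core** $u$ is the trunk followed by an affine readout. The **head** $q$ has the form (2), its neurons are the remembered neurons of $f$, and it is an immersion on a dense open set.*
2. *The fibers of $f$ determine $u$ up to an invertible affine map.*
3. *Suppose $f$ is equivariant and the input action is affine. Then every layer of $u$, including the readout, is equivariant on its whole latent space. Here $G$ permutes the coordinates $h_b$ and acts affinely on $\mathbb R^r$. The output action is*
$$g\cdot q(w)=q(g\cdot w),\qquad w\in u(X).$$
4. *Suppose $f$ is equivariant and the input action is elementary. If the vectors $\nabla\ell_a$ of the trunk neurons span $\mathbb R^n$, then the input action is affine.*

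The proof is in Appendix B. Conversely, any layerwise equivariant core followed by any injective head is equivariant. A nonlinear output action is thus an affine action written in coordinates that the network itself computes.

**Corollary 5.2 (Adjunction is automatic).** *Suppose a reduced GELU MLP remembers none of its neurons, and the $\nabla\ell_a$ span $\mathbb R^n$. If it is equivariant for an elementary input action, then the actions on both $X$ and $f(X)$ are affine.*

*Proof.* Part 4 handles the input. The head has no neurons, so it is affine and injective. Now apply part 3. ∎

**Corollary 5.3.** *Let $G$ act linearly on $X=\mathbb R^n$, and let $f$ be an equivariant GELU MLP of rank $r$.*

1. *If $G$ is a connected Lie group with no nonzero invariant linear form, then the core of $f$ can be taken linear.*
2. *If $G=S_k$ with $k\ge5$ and $r<k-1$, then $f$ is invariant under all even permutations.*

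*Proof.* Normalize $u(0)=0$, so that $G$ acts linearly on $\mathbb R^r$. In case 1, a trunk neuron of level one would be a non-constant invariant affine function, by Remark 4.3. So the trunk is empty. In case 2, every representation of $S_k$ of dimension less than $k-1$ is a sum of trivial and sign representations. ∎

For example, suppose a GELU MLP encodes point clouds, and some predictor, however powerful, reproduces rotations exactly on its codes. Then the encoder takes fixed linear combinations of the points and follows them by a map that is locally injective almost everywhere.

### 5.2 Attention Networks and Other Architectures

Softmax attention, layer normalization with a positive stabilizer, residual connections, gating and sum pooling are elementary. Theorems 4.1 and 4.2 therefore apply to full transformers with GELU feed-forward blocks, where a neuron is one channel at one token. They also apply, at any fixed input size, to Deep Sets and graph networks with GELU activations and sum or mean aggregation. Shahverdi et al. (2026, Remark 4.3) note that their proof does not cover these last two families.

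For instance, in any transformer whose fibers are permuted by $SO(3)$, each active GELU neuron is rotation invariant or locally recoverable from the output.

Theorem 5.1 is specific to MLPs. The normalization $x\mapsto x/\|x\|$ on $\mathbb R^3\setminus\{0\}$ has rank two, but $SO(3)$ has no nontrivial affine action on $\mathbb R^2$.

## 6. Conclusions, Limitations, and Future Work

A symmetry of the fibers of a GELU network is a symmetry of its trunk. For MLPs with an affine input action, all nonlinearity of the output action comes from a head that locally loses no information.

The results concern exact equivariance on an open set of inputs. They give no bounds for approximate equivariance or for data on lower-dimensional sets. They constrain GELU neurons, and make no claim about attention heads.

The proof needs the exact GELU, since its tanh approximation is elementary. For tanh and SiLU neurons, Theorem 4.1 is false with elementary input actions (Appendix C). We leave open whether it holds for MLPs with those activations when the input action is affine.

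## References

- Agrawal, D., Ostrowski, J. (2022). A classification of $G$-invariant shallow neural networks. *NeurIPS*.
- Agrawal, D., Ostrowski, J. (2023). Densely connected $G$-invariant deep neural networks with signed permutation representations. arXiv:2303.04614.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Blázquez-Sanz, D., Casale, G., Freitag, J., Nagloo, J. (2021). A differential approach to Ax–Schanuel, I. arXiv:2102.03384.
- Devillers, A., Lefort, M. (2023). EquiMod: an equivariance module to improve visual instance discrimination. *ICLR*.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Grillo, M., Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Jacot, A. (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*.
- Jaoui, R., Kirby, J. (2025). Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248.
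- Kohn, K., Marchetti, G. L., Massarenti, A., Mella, M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.
- Lenc, K., Vedaldi, A. (2015). Understanding image representations by measuring their equivariance and equivalence. *CVPR*.
- Marchetti, G. L., Hillar, C., Kragic, D., Sanborn, S. (2024). Harmonics of learning: universal Fourier features emerge in invariant networks. *COLT*.
- Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* 65.
- Shahverdi, V., Marchetti, G. L., Bökman, G., Kohn, K. (2026). Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645.
- Vlačić, V., Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Adv. Math.* 376.
- Yamins, D., Nayebi, A. (2026). Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561.
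- Yang, J., Dehmamy, N., Walters, R., Yu, R. (2024). Latent space symmetry discovery. *ICML*.

## A. Proof of the Main Result

### A.1 An Independence Lemma

Let $K$ be a field of characteristic zero, $\Delta$ a set of derivations of $K$, and $C$ their common kernel. Then $C$ is a subfield that is algebraically closed in $K$. Let $\Omega=\Omega_{K/C}$ be the space of Kähler differentials. We use three standard facts (Ax, 1971; Rosenlicht, 1976).

- **(F1)** Elements of $K$ are algebraically dependent over $C$ if and only if their differentials are $K$-linearly dependent.
- **(F2)** If $y\in K^\times$ and $v\in K$ satisfy $dy/y+dv=0$, then $y$ and $v$ are algebraic over $C$, and so lie in $C$.
- **(F3)** Each $D\in\Delta$ induces an additive map $L_D$ on $\Omega$ with $L_D(a\,db)=Da\,db+a\,d(Db)$.

Call a form *flat* if every $L_D$ kills it. Flat forms that are dependent over $K$ are dependent over $C$. To see this, apply $L_D$ to a shortest relation in which one coefficient is $1$.

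Call $dy/y-dv$ an *exponential form* if $Dy=y\,Dv$ for all $D\in\Delta$. Such a form is closed. It is also flat, since $L_D$ sends it to $d(Dy/y-Dv)=0$. Let $\Theta$ be the $K$-span of the exponential forms.

**Lemma A.1.** *Let $z_1,\dots,z_p\in K\setminus C$ be distinct up to sign. Suppose $\varphi_j\in K^\times$ and $E_j\in K$ satisfy*
$$D\varphi_j=-z_j\varphi_j\,Dz_j,\qquad DE_j=\varphi_j\,Dz_j\qquad(D\in\Delta).$$
*Then the forms $\eta_j=dE_j-\varphi_j\,dz_j$ are $K$-linearly independent modulo $\Theta$.*

*Proof.* Suppose not. Passing to a subfamily, assume that $\eta_1,\dots,\eta_p$ are minimally dependent modulo $\Theta$.

*Step 1: a relation with constant coefficients.* The form $\theta_j=d\varphi_j/\varphi_j+z_j\,dz_j$ is exponential, and it is nonzero by (F2). We have
$$L_D\eta_j=d(\varphi_jDz_j)-D\varphi_j\,dz_j-\varphi_j\,d(Dz_j)=(DE_j)\,\theta_j .$$
Hence $\xi_j=\eta_j-E_j\theta_j$ is flat. Choose a basis of $\Theta$ consisting of exponential forms. Together with the $\xi_j$, it is a $K$-dependent family of flat forms. Therefore
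$$\sum_jc_j\xi_j=\vartheta,\tag{3}$$
where the $c_j\in C$ are not all zero and $\vartheta$ is a $C$-linear combination of exponential forms. By minimality, every $c_j$ is nonzero.

*Step 2: all $\theta_j$ coincide.* Since $d\varphi_j\wedge dz_j=\varphi_j\theta_j\wedge dz_j$, we have $d\xi_j=-\eta_j\wedge\theta_j$. The exterior derivative of (3) therefore gives
$$\sum_jc_j\,\eta_j\wedge\theta_j=0.\tag{4}$$
Substituting $c_1\eta_1\equiv-\sum_{j\ge2}c_j\eta_j \pmod\Theta$, we obtain
$$\sum_{j\ge2}c_j\,\eta_j\wedge(\theta_j-\theta_1)\in\textstyle\bigwedge^2\Theta .$$
The forms $\eta_2,\dots,\eta_p$ are independent modulo $\Theta$, so $\theta_j=\theta_1$ for all $j$. By (F2) applied to $\theta_j-\theta_1$,
$$\varphi_j=\kappa_j\varphi_1,\qquad z_j^2=z_1^2+\gamma_j,\qquad \kappa_j,\gamma_j\in C.$$
For $j\ge2$ we have $\gamma_j\ne0$, because $z_j\neq\pm z_1$.

*Step 3: reduction to one variable.* Write $z=z_1$ and $\theta=\theta_1$. By (3) and (4), $\vartheta\wedge\theta=0$. So $\vartheta=c\,\theta$, and $c\in C$ because both forms are flat. Put
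$$w=\sum_jc_j\kappa_jz_j,\qquad \psi=\frac{c+\sum_jc_jE_j}{\varphi_1}.$$
Dividing (3) by $\varphi_1$ turns it into $d\psi-z\psi\,dz=dw$.

Each $z_j$ is algebraic over $C(z)$, so $dw\in K\,dz$. Hence $d\psi\in K\,dz$, and $\psi$ is algebraic over $C(z)$ by (F1). Thus $F=C(z,z_2,\dots,z_p,\psi)$ is a finite extension of the rational function field $C(z)$. In $F$ we have
$$\psi'-z\psi=w',$$
where the prime denotes the unique extension of $d/dz$.

*Step 4: the contradiction.* The normalized trace $F\to C(z)$ commutes with $d/dz$. It kills $z_j$ for $j\ge2$, since $z^2+\gamma_j$ is not a square in $C(z)$. So the trace $R\in C(z)$ of $\psi$ satisfies
$$R'-zR=c_1\ne0.$$
At a finite pole of $R$, the term $R'$ would have a pole of higher order than $zR$. Hence $R$ is a polynomial. But then $R'-zR$ is zero or has positive degree, a contradiction. ∎

### A.2 Comparing Networks

Consider finitely many networks on $X$. Let $K$ be the field generated over $\mathbb C$ by all their gates and by $\varphi(z)$ for all their neurons $z$. It is a subfield of the fraction field of the analytic functions on $X$. By induction on the gates, it is stable under the partial derivatives $\partial_i$.

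Choose one representative of each pair $\pm z$ that occurs as a neuron, with the convention $\delta_{-z}=-\delta_z$. Put $\delta_zy=0$ if $\pm z$ is not a neuron of the network containing $y$.

**Lemma A.2.** *Let $v_1,\dots,v_p$ be gates of these networks.*

1. *If $\sum_k\lambda_kv_k=0$ with $\lambda_k\in\mathbb C$, then $\sum_k\lambda_k\delta_zv_k=0$ for every neuron $z$.*
2. *Let one of the networks compute $f$, and let every $v_k$ be remembered by $f$. If $\sum_k\lambda_k\nabla v_k=0$ with $\lambda_k\in K$, then $\sum_k\lambda_k\delta_zv_k=0$ for every neuron $z$ forgotten by $f$.*

*Proof.* Let $\Delta$ be any set of $K$-linear combinations of the $\partial_i$, and define $C,\Omega,\Theta$ as in A.1. Put $\eta_z=dE(z)-\varphi(z)\,dz$, and note that $\eta_{-z}=-\eta_z$. We claim that every gate $y$ satisfies
$$dy-\sum_i\partial_iy\,dx_i\equiv\sum_z(\delta_zy)\,\eta_z\pmod\Theta.\tag{5}$$

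Denote the left side by $Ty$. Then $T\colon K\to\Omega$ is a $\mathbb C$-linear derivation, and $Tx_i=0$. For the three kinds of gates we have, respectively,
$$\sum_k\partial_kP\cdot Ty_k=0,\qquad T(e^v)\equiv e^v\,Tv\pmod\Theta,\qquad TE(w)=\varphi(w)\,Tw+\eta_w .$$
These match the recursion (1), so (5) follows by induction.

For part 1, take $\Delta=\{\partial_1,\dots,\partial_n\}$, so that $C=\mathbb C$. Then $\sum_k\lambda_kTv_k=0$. By Lemma A.1, all the $\eta_z$ are independent modulo $\Theta$. Comparing coefficients in (5) gives the claim.

For part 2, let $\Delta$ consist of all $K$-linear combinations of the $\partial_i$ that kill $f$. By linear algebra over $K$, an element lies in $C$ exactly when its gradient is in the $K$-span of the gradients of the components of $f$. So $C$ is the field of remembered elements. Hence $dv_k=0$ for all $k$, and again $\sum_k\lambda_kTv_k=0$. If $z$ is remembered, then $z$ and $E(z)$ lie in $C$, so $\eta_z=0$. The remaining $\eta_z$ are independent modulo $\Theta$ by Lemma A.1, and we conclude from (5). ∎

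### A.3 Proof of Theorem 4.2

Near a point where $f$ has maximal rank, its fibers are submanifolds tangent to the kernel of its Jacobian. The map $\tilde f$ is constant on them. So each component $\tilde f_l$ is remembered by $f$, and
$$\nabla\tilde f_l=\sum_k\lambda_{lk}\nabla f_k\qquad\text{for some }\lambda_{lk}\in K.$$
By Lemma A.2(2), $\delta_z\tilde f_l=\sum_k\lambda_{lk}\,\delta_zf_k$ for every neuron $z$ forgotten by $f$. If such a neuron is active for $\tilde f$, then $\delta_zf\neq0$, so it is an active neuron of $f$.

If the fibers agree, then each of $f,\tilde f$ is a function of the other. They therefore remember the same functions, and the argument applies in both directions. ∎

### A.4 Proof of Theorem 4.1

Fix $g\in G$ and work on a ball where $g$ is elementary. Identities obtained there extend to $X$ by analyticity. Follow an elementary network for $g$ by the gates $y\circ g$. Since $g$ is a diffeomorphism, this is a network, and it computes $f\circ g$. Its neurons are the functions $z\circ g$, and (1) gives
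$$\delta_{z\circ g}(y\circ g)=(\delta_zy)\circ g.\tag{6}$$

Let $z$ be active and forgotten for $f$. Then $z\circ g$ is active and forgotten for $f\circ g$. By equivariance, $f$ and $f\circ g$ have the same fibers. By Theorem 4.2, $z\circ g$ is an active forgotten neuron of $f$, up to sign.

Next, suppose $w\circ g=\pm w'$ for trunk neurons $w,w'$, and let $z$ feed $w$. By (6) and Lemma A.2(1), $\delta_{z\circ g}\,w'\neq0$. So $z\circ g$ is, up to sign, a neuron of the original network that feeds $w'$. In particular it lies in the trunk.

By induction, composition with $g$ maps the trunk into itself up to sign, and preserves feeding. The same holds for $g^{-1}$, so this map is a bijection that preserves levels. Hence $Z_i\circ g=\rho_i(g)Z_i$ for a signed permutation matrix $\rho_i(g)$. The matrix is unique because the functions $\pm z$ are pairwise distinct. Finally,
$$Z_i(gg'\cdot x)=\rho_i(g)\rho_i(g')Z_i(x),$$
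so uniqueness makes $\rho_i$ a homomorphism. ∎

## B. Proof of Theorem 5.1

Fix a reduced MLP (2) and put $t_a=s'(z_a)=E(z_a)+z_a\varphi(z_a)$. We freely append gates of the first two kinds to the network. By (1),
$$\delta_{z_b}s(z_a)=t_a\,\delta_{z_b}z_a+z_b\mathbf 1_{a=b}.$$
Consider a function $v=\ell_v+\sum_bc_b(v)\,s(z_b)$ with $\ell_v$ affine. It follows that $\delta_{z_b}v=z_b\,\beta_b(v)$, where
$$\beta_b(v)=c_b(v)+\sum_{a>b}\beta_a(v)\,t_aW_{ab}.\tag{7}$$

**Lemma B.1.** *In a reduced MLP:*

1. *the functions $s(z_b)$ are linearly independent modulo elementary functions, on every ball;*
2. *every neuron is active, and $z_b$ feeds $z_a$ exactly when a path of nonzero weights leads from $b$ to $a$.*

*Proof.* Suppose a nontrivial combination $\sum_bc_bs(z_b)$ is elementary, and let $b$ be the largest index with $c_b\ne0$. Its sensitivity to $z_b$ is $c_bz_b\neq0$. An elementary function has sensitivity zero, which contradicts Lemma A.2(1).

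For part 2, we first show that the $t_a$ are algebraically independent over $\mathbb C$. Otherwise, let $Q(t)=0$ be a nontrivial relation of least degree, and let $b$ be the largest index that occurs in it. We have $\delta_{z_b}t_b=1$, and $\delta_{z_b}t_a=0$ for $a<b$. Lemma A.2(1) gives $(\partial_bQ)(t)=0$, a nontrivial relation of smaller degree.

Unrolling (7) writes $\beta_b(v)$ as a sum over paths starting at $b$. Distinct paths give distinct monomials in the $t_a$. So $\beta_b(v)\ne0$ exactly when some path from $b$ to $v$ has nonzero weights. Apply this to the components of $f$ and to $v=z_a$. ∎

**Part 1.** Let $U$ be the real vector space of all remembered functions of the form
$$\text{affine}+\sum_{b\text{ forgotten}}c_b\,s(z_b).$$
Choose a basis $1,u_1,\dots,u_p$ of $U$ and set $u=(u_1,\dots,u_p)$. This is an affine readout of the trunk.

Let $v$ be a remembered neuron or a component of $f$. Remove from its expression (2) the terms $s(z_b)$ with $z_b$ remembered. Those terms are remembered, so what remains lies in $U$. Hence $v$ is an affine function of $u$ plus a combination of earlier remembered $s(z_b)$. These expressions define a network $q$ of the form (2) with $f=q\circ u$. In particular, $r\le p$.

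We claim that the gradients $\nabla u_j$ are independent over $K$. Suppose $\sum_j\lambda_j\nabla u_j=0$, and put
$$\bar c_b=\sum_j\lambda_jc_b(u_j),\qquad \bar\beta_b=\sum_j\lambda_j\beta_b(u_j).$$
If $z_b$ is forgotten, then $\bar\beta_b=0$ by Lemma A.2(2). If $z_b$ is remembered, then $\bar c_b=0$ by the definition of $U$.

Now use descending induction on $b$. If $\bar\beta_a=0$ for all $a>b$, then $\bar\beta_b=\bar c_b$ by (7). One of the two vanishes, so both do. Thus all $\bar c_b$ vanish, and the relation reduces to $\sum_j\lambda_j\nabla\ell_{u_j}=0$.

So $\lambda$ is a relation among the real coefficient vectors $(\nabla\ell_{u_j},c(u_j))$. These are independent over $\mathbb R$, since no nontrivial combination of the $u_j$ is constant. They are therefore independent over $K$, and $\lambda=0$.

The $u_j$ are remembered and have independent gradients, so $p\le r$. Hence $p=r$. Since $f=q\circ u$ has rank $r$, so does the analytic map $q\colon\mathbb R^r\to\mathbb R^m$. It is thus an immersion on a dense open set.

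**Part 2.** The fibers determine which functions are remembered. By Theorem 4.2 and Lemma B.1(2), they also determine the forgotten neurons up to sign. Since $s$ is even, they determine $U$.

**Parts 3 and 4.** Let the input action be elementary, and fix $g$. By Theorem 4.1, $z_a\circ g=\varepsilon_az_{\pi(a)}$ on the trunk, with signs $\varepsilon_a$ and a level-preserving permutation $\pi$. Hence $s(z_a)\circ g=s(z_{\pi(a)})$. Substitute into (2) and compare coefficients using Lemma B.1(1). For all trunk neurons $a,b$, this gives
$$\ell_a\circ g=\varepsilon_a\ell_{\pi(a)},\qquad W_{ab}=\varepsilon_aW_{\pi(a)\pi(b)}.\tag{8}$$
If the $\nabla\ell_a$ span $\mathbb R^n$, the first identity shows that $g$ is affine. This proves part 4.

Now let the input action be affine. Define $g\cdot(x,h)=(g\cdot x,(h_{\pi(b)})_b)$ on $V_i$. This is an action because the $\rho_i$ are homomorphisms. By (8) and the evenness of $s$, for all $(x,h)$,
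$$s\Big(\ell_a(g\cdot x)+\sum_bW_{ab}h_{\pi(b)}\Big)=s\Big(\ell_{\pi(a)}(x)+\sum_bW_{\pi(a)b}h_b\Big).$$
So every layer of the trunk is equivariant.

Composition with $g$ preserves affine functions, remembered functions, and the set of $s(z_b)$ with $z_b$ forgotten. It therefore preserves $U$, and $u\circ g=A_g\circ u$ for an affine map $A_g$ of $\mathbb R^r$. This map is unique because $1,u_1,\dots,u_r$ are independent, so $g\mapsto A_g$ is an action.

By Lemma B.1(1), the identity $u\circ g=A_g\circ u$ holds coefficient by coefficient. So the readout is equivariant on its whole latent space. Finally,
$$g\cdot q(u(x))=f(g\cdot x)=q(A_gu(x)).\qquad∎$$

## C. Small Examples

**Remembered neurons need not be permuted.** Let $u(x)=x_1+s(x_2)-s(x_3)$ and $g(x)=(-x_1,x_3,x_2)$, so that $u\circ g=-u$. The map $q(t)=2t+\mathrm{GELU}(t-1)$ is a bijection of $\mathbb R$. So $f=q\circ u$ is equivariant, with output action $y\mapsto q(-q^{-1}(y))$. The forgotten neurons $x_2$ and $x_3$ are swapped. The remembered neuron $u-1$ is sent to $-u-1$, which is not a neuron up to sign.

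**The input action cannot be arbitrary.** The function $f=x_1+s(x_2)$ is invariant under the analytic flow
$$x\mapsto\big(x_1+s(x_2)-s(x_2+t),\ x_2+t\big).$$
This flow translates the forgotten neuron $x_2$. If $s$ is replaced by tanh or SiLU, the flow becomes elementary. So Theorem 4.1 fails for neurons with those activations.

**Softplus and ReLU behave differently even for linear actions.** For $\sigma(t)=\log(1+e^t)$,
$$x_1+\sigma\big(x_2-x_1+\sigma(x_3-x_2)\big)=\log(e^{x_1}+e^{x_2}+e^{x_3}).$$
This network is $S_3$-invariant, but its forgotten neuron $x_3-x_2$ is moved to functions that are not neurons. The ReLU network
$$f_i(x)=\mathrm{ReLU}\big(x_i-\max_{j\ne i}x_j\big),\qquad i=1,\dots,n,$$
is $S_n$-equivariant with a faithful action on its image, yet its Jacobian has rank at most one wherever it exists. By Corollary 5.3, a GELU MLP with a faithful output action of $S_n$ needs rank at least $n-1$ for $n\ge5$.
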